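# BAYESIAN NONPARAMETRIC ESTIMATION OF THE MEDIAN: HOW FAST CAN EVERY SAMPLE SWAMP A PRIOR ON DENSITIES?

Claude

*Autonomous unpublished manuscript*

For a prior on distribution functions, let $W_n$ be $n$ times the worst-case Kolmogorov distance between the predictive and the empirical distribution functions. For a Dirichlet prior $W_n$ is bounded. It is shown that for priors on densities on the line, the smallest attainable order of $W_n$ is the functional square root of the logarithm, up to polynomial changes of argument and value. In particular $W_n$ can be $n^{o(1)}$, but it cannot be bounded by a power of $\log n$. For the priors constructed, the posterior is within $n^{-1+o(1)}$ of the Bayesian bootstrap at every sample without ties. In the location problem with a flat prior on the median, they give credible intervals whose coverage error is at most $n^{-1/2+o(1)}$, uniformly over all continuous error distributions.

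*Key words and phrases.* Estimation of the median, predictive distribution, prior sample size, Pólya tree, Bayesian bootstrap, Bernstein–von Mises theorem.

**1. Introduction.** Suppose that $X_i=\theta+\varepsilon_i$, where the errors have median 0 and an unknown distribution. Doss (1985a, b) gave this distribution a Dirichlet prior conditioned to have median 0. The marginal likelihood of $\theta$ is then a product of two factors. One is essentially a binomial coefficient in the number of observations below $\theta$. The other is the likelihood under the prior guess $\alpha_0$. For continuous data the two are of the same order, so the data never swamp the prior, and the Bayes estimate can be inconsistent. Diaconis and Freedman (1986) found similar behavior for symmetric errors.

These examples show that consistency need not survive mixing over a parameter. A bound that holds at *every* sample is inherited by mixtures. The present paper determines how strong such a bound can be when the prior is concentrated on densities.

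Let $F\sim\pi$, and given $F$ let $X_1,X_2,\dots$ be i.i.d. $\sim F$. Write $F_n$ for the empirical c.d.f., $\hat F_n(t)=E[F(t)\mid X_1,\dots,X_n]$ for the predictive c.d.f., and $\|\cdot\|$ for the supremum norm. The *weight* of $\pi$ is

$$W_n(\pi)=\operatorname{ess\,sup}\ n\|\hat F_n-F_n\|. \tag{1.1}$$

It measures how many observations the prior is worth at the least favorable sample.

The Dirichlet prior with parameter $\alpha$ has $W_n\le\alpha(\mathscr R)$, but it selects discrete distributions (Ferguson, 1973). A Pólya tree with $\mathrm{Beta}(a_m,a_m)$ splits and $\inf a_m>0$ has $W_n\ge n/2$. Indeed, if all the observations lie in one cell of level $m$, the predictive mass of that cell is $\prod_{i\le m}(a_i+n)/(2a_i+n)$, which tends to 0 as $m\to\infty$.

The main results are as follows.

(a) If $\psi\ge2$ is nondecreasing and $\psi(\psi(x))\ge\log x$ for large $x$, there is a prior on densities with $W_n\le K\psi(n^2)^{37}$. It can be centered at any positive density, and the bound holds at every sample without ties.

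(b) If a proper prior on densities has $W_n\le D(n)$, with $D\ge1$ nondecreasing, then $D(KD(n)\log^2n)\ge K^{-1}\sqrt{\log n}$ for some $K$ and all large $n$.

(c) A bound on the weights controls the whole posterior. For slowly growing $\psi$, the priors in (a) satisfy a Bernstein–von Mises theorem uniformly over all samples without ties. With a flat prior on $\theta$, their credible intervals for the median agree asymptotically with the sign-test intervals.

Thus the boundary between attainable and unattainable weights is the equation $\psi\circ\psi=\log$. Corollary 1 makes this precise.

The closest earlier result is that of Diaconis and Freedman (1990), who bounded the posterior at all sample sequences in the multinomial problem. Freedman and Diaconis (1983) showed that mixtures of Dirichlet priors with bounded total mass are consistent. Berti, Crimaldi, Pratelli and Rigo (2009) and Berti, Pratelli and Rigo (2018) studied $\|\hat F_n-F_n\|$ along sequences generated by the model itself. Hjort (2000) studied the rate at which certain discrete priors are forgotten.

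For priors on densities, Ghosal, Ghosh and Ramamoorthi (1999) obtained consistency in the symmetric location problem under a Kullback–Leibler condition. Castillo and Nickl (2014) and Castillo (2017) proved Bernstein–von Mises theorems for $F$ under regularity conditions on the true density. No such conditions are needed for the Dirichlet prior or for the Bayesian bootstrap (Rubin, 1981; Lo, 1983, 1987). Hill (1968) asked for exactly distribution-free Bayesian inference about continuous data, and showed that no proper countably additive prior provides it. Results (a) and (b) show how nearly a prior on densities can do so.

Section 2 contains the construction and a heuristic explanation. Sections 3 and 4 prove (a) and (b). Section 5 treats the posterior and the median, and Section 6 is a summary.

**2. Preliminaries and heuristics.** The construction depends on a function $\psi$.

ASSUMPTIONS.

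A1. $\psi:[1,\infty)\to[2,\infty)$ is nondecreasing.

A2. $\psi(\psi(x))\ge\log x$ for all large $x$.

In Sections 2 and 3, $K$ denotes a constant that may change from line to line. Both $K$ and the meaning of "large $n$" depend on $\psi$ only, never on the data. Define

$$\varphi(h)=h^2+\inf\{x\ge1;\ \psi(x)^{12}\ge h\},\qquad h\ge1.$$

By A1 and A2, for large $n$,

$$\log n\le\psi(n),\qquad \varphi(\log^{12}n)\le\log^{24}n+\psi(n),\qquad \varphi(h)\le n^2\Rightarrow h\le\psi(n^2)^{12}. \tag{2.1}$$

For the first inequality, note that $\psi(n)\le n$ implies $\psi(n)\ge\psi(\psi(n))$.

The prior is obtained by splitting mass down a binary tree, as in Kraft (1964) and Lavine (1992). The splits are governed by hidden labels, a device used by Wong and Ma (2010) and Ma (2017).

For integers $1\le c\le j$ and a number $w\ge0$, put $a=8c^3+4\log j$ and

$$g(y)=Z^{-1}[y(1-y)]^{j^{-2}-1}e^{-V(y)},\qquad 0<y<1. \tag{2.2}$$

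Here $Z$ is a normalizing constant, and $V$ is a function of $|y-\frac12|$. It equals 0 at 0, equals $a$ at $\frac18$, equals $a+w$ from $\frac14$ on, and is linear in between. We call $w$ the *wall*. Also put

$$p(u)=\frac1{(u+1)(u+2)}\quad(u=0,1,\dots),\qquad q(h)=8^{-h}e^{-\varphi(h)}\quad(h=1,2,\dots),$$

and $q(\infty)=1-\sum_{h<\infty}q(h)$.

A *cell* of level $m$ is an interval $[i2^{-m},(i+1)2^{-m})$. Some cells become *nodes*. Each node has a label $(j,c,h)$, giving its *generation*, *age* and *horizon*. There are two operations, and all draws are made independently.

*Restart in a cell $C$ at generation $j$.* Draw $u\sim p$ and $h\sim q$. Choose uniformly one of the $2^u$ cells lying $u$ levels below $C$. Give it all the mass of $C$, and make it a node with label $(j,1,h)$.

*Split a node with label $(j,c,h)$.* Draw $Y$ from (2.2), with $w=\varphi(c^2)$ if $h=\infty$ and $w=0$ otherwise. Give the fractions $Y$ and $1-Y$ of the mass to the left and right halves. In each half, restart at generation $j+1$ with probability $8^{-c}$ if $c<h$, and with probability 1 if $c=h$. A half that is not restarted becomes a node with label $(j+1,c+1,h)$.

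Begin with unit mass and a restart in $[0,1)$ at generation 1, and split every node. A *run* consists of a node of age 1 and all the nodes obtained from it without a further restart.

PROPOSITION. *Almost surely, the masses are those of a c.d.f. $H$ whose dyadic histograms converge uniformly to a bounded density $H'$. For every $x\in[0,1)$, $EH'(x)=1$. The same holds for the normalized and rescaled distribution on either half of a node, given the label of the node.*

The proof uses the first part of the following lemma. For integers $k,l\ge0$ with $N=k+l\ge2$, put

$$\beta=2E[Y^k(1-Y)^l].$$

Let $\tilde P$ and $\tilde E$ refer to the density proportional to $y^k(1-y)^lg(y)$. Call $(k,l)$ *unbalanced* if $\min(k,l)\le N/16$, and *balanced* otherwise.

LEMMA 1. (1) *The probabilities that $|Y-\frac12|$ exceeds $\frac18$, $\frac14$ and $1/(8c^2)$ are at most $e^{-c^3}$, $e^{-c^3-w}$ and $2e^{-c}$, respectively.*

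(2) *Always $\beta\le\frac34$. If $c=1$ and $w=0$, then $\beta\ge e^{-8}j^{-6}\,k!\,l!/(N+1)!$.*

(3) *If $(k,l)$ is unbalanced, then*

$$\beta\le e^{-\min(N,w)/20},\qquad \tilde P\{\tfrac14\le Y\le\tfrac34\}\le43e^{a+w-N/10}.$$

(4) *Always $|N\tilde EY-k|\le j^{-2}+2(a+w)$. If $(k,l)$ is unbalanced and $N\ge30(a+w)$, then $|N\tilde EY-k|\le2j^{-2}$.*

PROOF. The factor $[y(1-y)]^{j^{-2}-1}$ is at least 1, and is at most $16/3$ on $[\frac14,\frac34]$. It is bounded by $y^{j^{-2}-1}+(1-y)^{j^{-2}-1}$, so its integral is at most $2j^2$. Since $V\le1$ for $|y-\frac12|\le1/(8a)$, we have $1/(4ea)\le Z\le2j^2$.

(1) The first probability is at most

$$8eaj^2e^{-a}\le16j^2e^{-a/2}=16e^{-4c^3}\le e^{-c^3}.$$

The second has the extra factor $e^{-w}$. For $|y-\frac12|\le\frac18$ we have $g(y)\le58a\exp(-8a|y-\frac12|)$. Hence the third is at most $15e^{-8c}+e^{-c^3}\le2e^{-c}$.

(2) If $k,l\ge1$, then $\beta\le\frac12$. Otherwise $\beta\le2EY^2\le\frac12+\frac1{32}+\frac1{2e}<\frac34$. The lower bound follows from $g\ge e^{-a}/(2j^2)$.

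(3) By symmetry take $l\le N/16$. Then $Y^k\le e^{-N/4}$ when $Y\le\frac34$, so $\beta\le3e^{-\min(N,w)/4}$ by (1). Multiplying by $\beta^4\le(\frac34)^4<\frac13$ gives the first bound. The function $y^k(1-y)^l$ increases on $[0,\frac{15}{16}]$. Comparison of $[\frac14,\frac34]$ with $[\frac78,\frac{15}{16}]$ therefore gives

$$\tilde P\{\tfrac14\le Y\le\tfrac34\}\le\tfrac{128}3e^{a+w}(\tfrac67)^k2^l\le43e^{a+w-N/10}.$$

(4) The derivative of $y^{k+j^{-2}}(1-y)^{l+j^{-2}}e^{-V(y)}$ integrates to 0. Thus

$$k-N\tilde EY=j^{-2}(2\tilde EY-1)+\tilde E[Y(1-Y)V'(Y)].$$

The last term is at most $2(a+w)\tilde P\{\frac14\le Y\le\frac34\}$ in absolute value. Under the additional conditions, (3) bounds this by $86(a+w)e^{-2(a+w)}\le e^{-a}\le j^{-2}$, since $a\ge8$. □

PROOF OF THE PROPOSITION. A run has at most $2^{c-1}$ nodes of age $c$. The expected number of restarts that issue from it is therefore at most $\sum_c4^{-c}+\sum_{h<\infty}2^hq(h)\le\frac23$. So there are finitely many runs, a.s.

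By Lemma 1(1) and the Borel–Cantelli lemma, in each run all nodes of sufficiently large age $c$ have $|2Y-1|\le1/(4c^2)$. This gives uniform convergence. The construction is invariant under the automorphisms of the binary tree, so $EH'(x)$ does not depend on $x$. Since $H'$ integrates to 1, this expectation is 1. The same argument applies within a half of a node. □

A heuristic explanation of the rate can now be given. A density divides a typical cell of level $L$ evenly, to within $L^{-1/2}$, and a sample of size about $2^L$ sees this. Delete all the observations outside a short interval. If the weight is $D$, this changes log-probabilities by only about $D(2^L)$, which cannot hide the evenness of many more than $D(2^L)$ cells. So some sample of size about $D(2^L)$ finds the prior insisting on even division, with the strength of $\sqrt L$ observations. This suggests $D(D(2^L))\gtrsim\sqrt L$.

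The same equation appears in the construction. In a run with infinite horizon, the walls keep the data from reaching ages beyond a power of $\log n$. The walls themselves then have a weight of roughly $\varphi(\log n)$. A run with finite horizon has no walls, but $n$ observations can only overcome the prior odds against horizons up to roughly $\varphi^{-1}(n)$. The two effects balance when $\varphi\circ\varphi=\exp$.

**3. The upper bound.** Posteriors are computed from Bayes' formula, with the version of $H'$ given by the Proposition.

THEOREM 1. *Assume* A1 *and* A2, *and let $F=H$. For every $n$ and all distinct $x_1,\dots,x_n\in[0,1)$, the marginal density is positive and finite, and*

$$n\|\hat F_n-F_n\|\le K\psi(n^2)^{37}. \tag{3.1}$$

*More generally, let $F=H\circ G$, where $G$ is independent of $H$ and has any $\sigma$-finite prior on c.d.f.s with positive densities on $\mathscr R$. Then* (3.1) *holds, with the same $K$, at every sample without ties at which the marginal density is finite.*

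REMARK. If $G$ is fixed at $\alpha_0$, then $EF=\alpha_0$.

We first compute the posterior. Fix $n\ge2$ distinct points, and let $N(C)$ be the number of them in the cell $C$. Call $C$ *crowded* if $N(C)\ge2$, and *branching* if both its halves contain data. There are finitely many crowded cells.

The likelihood vanishes unless each restart in a crowded cell selects a subcell containing all its data. Subject to this condition, let the *configuration* $\sigma$ be the set of crowded nodes, with their labels. Every branching cell is a node.

Let $\rho(\sigma)$ be the product of the following factors: the probability of the decision (restart or not) made in each crowded half of a node, and $p(u)q(h)$ for each restart in a crowded cell. For a crowded node $v$, let $\beta_v$ be the quantity $\beta$ of Lemma 1, with $k$ and $l$ the counts in the halves of $v$. Put

$$\omega(\sigma)=\rho(\sigma)\prod_v\beta_v .$$

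In computing $E\prod_iH'(x_i)$, a crowded node contributes $2^{N(v)-1}\beta_v$. A crowded cell $C$ skipped by a restart contributes $2^{N(C)}$ from the likelihood and $\frac12$ from the choice of direction. By the Proposition, a half containing a single point contributes 1. So the marginal density is

$$\mu(x)=\prod_{C\text{ crowded}}2^{N(C)-1}\sum_\sigma\omega(\sigma). \tag{3.2}$$

The sum is positive and finite by (3.5) and (3.6) below. The posterior probability of $\sigma$ is proportional to $\omega(\sigma)$. Given $\sigma$, the splits at the crowded nodes have the laws $\tilde P$. They are independent of each other and of the normalized distributions in the uncrowded halves.

Call a crowded node balanced if its counts are balanced. Each half of such a node holds less than $\frac{15}{16}$ of its data. Hence

$$\text{a nested sequence of crowded nodes has at most }16\log n\text{ balanced members.} \tag{3.3}$$

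LEMMA 2. *If $a+w\le\lambda$ at every node of $\sigma$, then $n\|E(H\mid\sigma,x)-F_n\|\le100\lambda\log n$.*

PROOF. Fix $t$. Let $\bar H_C$ be the expected fraction of the mass of $C$ that lies in $[0,t]$, given $\sigma$ and $x$. Put

$$e(C)=N(C)\bar H_C-\#\{i;\ x_i\in C,\ x_i\le t\}.$$

Then $|e(C)|\le N(C)$, and $e(C)=0$ if $t\notin C$. A restart in a crowded cell leaves $e$ unchanged. At a crowded node $v$ with halves $v_0,v_1$, independence gives

$$e(v)=e(v_0)+e(v_1)+(N\tilde EY-k)(\bar H_{v_0}-\bar H_{v_1}).$$

Apply this along the nodes containing $t$, stopping when fewer than $30\lambda$ points remain. By Lemma 1(4) and (3.3),

$$|e([0,1))|\le30\lambda+\sum_j2j^{-2}+32\lambda\log n\le100\lambda\log n.\qquad\square$$

It remains to show that configurations with a large value of $a+w$ are unlikely, whatever the data. Define the *cost* $S(C)$ to be the sum of $\log(1/\beta_v)$ over the crowded nodes $v\subset C$, plus the sum of $\varphi(h)$ over those with age 1 and finite horizon $h$.

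LEMMA 3. *For large $n$, the following hold with posterior probability at least $1-2n^{-2}$.*

(1) *There are at most $n^2$ crowded nodes, and their finite horizons satisfy $\varphi(h)\le n^2$.*

(2) *If $C$ is a crowded half of a node of age $c$, then $S(C)\le5c+35N(C)\log n$.*

PROOF. Let $C$ be a crowded cell, and put $N=N(C)$. Condition on the nodes of $\sigma$ not contained in $C$, and suppose that they make $C$ a half of a node of generation $j\le n^2$ and age $c$. For $C=[0,1)$ take $j=c=0$. The remainder of $\sigma$ then has probability proportional to $\omega_C$, the product of the factors of $\omega$ that belong to $C$ and its subcells.

There are $N-1$ branching cells in $C$. Accordingly, the crowded cells in $C$ fall into $N-1$ chains. Chain $e$ consists of a branching cell and the $u_e\ge0$ nonbranching cells directly above it. The $u_e$ can be arbitrarily large, so they must cancel from our bounds.

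Suppose that a chain with $u_e=u$ carries $m$ nodes, of which $i$ arise from restarts. Then $u+1-m$ cells are skipped. Summing the factors $p$ over the possible skips gives the convolution

$$p^{*i}(u+1-m)\le2m^3p(u). \tag{3.4}$$

To verify (3.4) for $i\ge1$, note that some skip $u'$ has $u'+1\ge(u+1)/m$, so that $p(u')\le m^2p(u)$. There are at most $m$ choices for which skip this is, and the other factors sum to at most 1. If $i=0$, the left side vanishes unless $u+1=m$, and then $1=m(m+1)p(u)$.

Now fix the numbers $m_e$ of nodes on the chains. Sum first over the skips, using (3.4), and then over the decisions and horizons. Since $q(\infty)+\sum_{h<\infty}q(h)e^{\varphi(h)/2}\le\frac87$ and $\beta_v^{1/2}\le\sqrt3/2$,

$$\sum\omega_C\,e^{S(C)/2}\le\prod_e\Big[p(u_e)\sum_{m\ge1}2m^3\big(\tfrac{4\sqrt3}7\big)^m\Big]\le K^N\prod_ep(u_e). \tag{3.5}$$

For a lower bound, consider the configuration that restarts at the top of each chain, skips directly to the branching cell, and always takes $h=1$. Only the first restart is optional. The product of $k!\,l!/(k+l)!$ over the branching cells telescopes to $1/N!$. So Lemma 1(2) gives

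$$\sum\omega_C\ge\frac{8^{-c}}{N!}\Big[\frac{q(1)e^{-8}}{(j+n)^6(n+1)}\Big]^{N-1}\prod_ep(u_e). \tag{3.6}$$

Thus for large $n$ the conditional expectation of $e^{S(C)/2}$ is at most $8^cn^{15N}$. Since $N\ge2$, Markov's inequality shows that $S(C)>5c+35N\log n$ has conditional probability at most $n^{-5}$.

For $C=[0,1)$ we obtain $S\le35n\log n\le n^2/4$, except with probability $n^{-5}$. Each node costs at least $\log\frac43>\frac14$, so (1) follows, and no generation exceeds $n^2$. In any configuration, the nodes of generation at most $n^2$ have at most $n^3$ crowded halves, because nodes of the same generation are disjoint. Summing the conditional bounds over $C$ adds at most $n^{-2}$ to the probability of failure. □

LEMMA 4. *For large $n$, with posterior probability at least $1-3n^{-2}$, the conclusions of Lemma 3 hold and every crowded node with infinite horizon has age less than $\log^6n$.*

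PROOF. Let $\sigma$ satisfy the conclusions of Lemma 3. Suppose that in some run with infinite horizon, the greatest age of a crowded node is $d\ge\log^6n$. Let $v_1\supset\dots\supset v_d$ be crowded nodes of this run, of ages $1,\dots,d$, and write $N_c=N(v_c)$. Put

$$b=\lceil\sqrt{d+1}\,\rceil\ge\log^3n,\qquad T=\varphi(d+1)\ge(d+1)^2.$$

For $c\ge b$, the wall at $v_c$ is at least $T$.

We first show that $N_{2b}>20T$. Suppose not. Let $r=\lceil\log_2n\rceil$ and $s=\lfloor b/r\rfloor\ge\frac12\log^2n$. The counts cannot be more than halved $r$ times in succession. So there is a $c$ with $2b\le c\le3b-s$ and $N_{c+s}\ge N_c/2$. By Lemma 1(3), each unbalanced node among $v_c,\dots,v_{c+s}$ costs at least $N_c/800$. By (3.3), for large $n$,

$$S(v_c)\ge(s-16\log n)N_c/800>70N_c\log n.$$

Also $S(v_c)\ge(d-3b)\log\frac43>10c$. Since $v_c$ is a half of $v_{c-1}$, the average of these two inequalities contradicts Lemma 3(2).

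By (3.3), there are therefore three unbalanced nodes among $v_b,\dots,v_{2b}$, each with

$$N>20T,\qquad w\ge T,\qquad a\le64b^3+8\log n\le T.$$

Let $\sigma^\circ$ be obtained from $\sigma$ by changing the horizon of this run to $d+1$. The only effects on $\omega$ are that $q(\infty)$ becomes $q(d+1)$ and that the walls of the run disappear. At a crowded node $v$ of the run, let $U$ be the amount by which $V$ decreases. Marking quantities for $\sigma^\circ$ with $\circ$, we have

$$\beta_v/\beta_v^\circ=\tilde E^\circ e^{-U}\big/E^\circ e^{-U}.$$

Since $U=0$ for $|y-\frac12|\le\frac18$, Lemma 1(1) shows that the product of the denominators over the run is at least $\prod_c(1-e^{-c^3})^{2^{c-1}}\ge\frac12$. Every numerator is at most 1. At the three chosen nodes, Lemma 1(3) bounds the numerator by $e^{-w}+43e^{a-N/10}\le44e^{-T}$. Hence

$$\omega(\sigma)/\omega(\sigma^\circ)\le2(44e^{-T})^3\,8^{d+1}e^T\le n^{-4}.$$

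Each $\sigma^\circ$ has at most $n^2$ runs, so it arises from at most $n^2$ configurations $\sigma$. These $\sigma$ thus have total posterior probability at most $n^{-2}$. □

PROOF OF THEOREM 1. On the event of Lemma 4, (2.1) gives $a+w\le K\psi(n^2)^{36}$ at every crowded node. Apply Lemma 2 on this event and the trivial bound $n$ off it. This proves (3.1) for large $n$, and increasing $K$ covers the remaining $n$.

Now let $F=H\circ G$. Given $G$, the posterior of $H$ is the one for the distinct points $G(x_i)$, and $x_i\le t$ if and only if $G(x_i)\le G(t)$. So (3.1) holds conditionally on $G$. Average over the posterior of $G$. □

**4. The lower bound.** No structure is now assumed for the prior.

THEOREM 2. *Let $\pi$ be any probability on the absolutely continuous distributions on $\mathscr R$. Suppose that $W_n(\pi)\le D(n)$ for all $n$, where $D:[1,\infty)\to[1,\infty)$ is nondecreasing. Then there is a constant $K$ such that, for all large $n$,*

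$$D\big(KD(n)\log^2n\big)\ge K^{-1}\sqrt{\log n}. \tag{4.1}$$

PROOF. By hypothesis, almost surely, if an interval contains $i$ of the first $n$ observations, then

$$\text{its predictive probability lies between }\frac{i-2D(n)}n\text{ and }\frac{i+2D(n)}n. \tag{4.2}$$

We show that a typical sample has many evenly divided cells close together, and then that (4.2) makes this too unlikely.

*(a) Evenly divided cells occur.* Let $f$ be the density of $F$, and let $f_m$ be its histogram on the cells of level $m$. On each unit interval $\{f_m\}$ is an $L^1$-bounded martingale. Such a martingale has square-summable increments a.e. (Austin, 1966). Thus, almost surely, $f_m(X_1)\to f(X_1)\in(0,\infty)$, and the numbers $\Delta_m=|f_{m+1}(X_1)-f_m(X_1)|$ are square summable. Hence

$$L^{-1}\#\{m\in[L,2L);\ \Delta_m>L^{-1/2}\}\le\min\Big(1,\sum_{m\ge L}\Delta_m^2\Big)\to0. \tag{4.3}$$

Choose an integer $B$ with $P\{|X_1|<B,\ 1/B<f(X_1)<B\}>\frac12$. Consider only cells in $[-B,B)$. Call a cell $C$ of level $m$, with halves $C_0,C_1$, *flat* if

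$$1/B\le2^mF(C)\le B,\qquad 2^m|F(C_0)-F(C_1)|\le L^{-1/2}.$$

By (4.3) and bounded convergence, for every large $L$ there is an $m\in[L,2L)$ such that $X_1$ lies in a flat cell with probability at least $\frac12$. Fix this $m$. The expected number of flat cells is at least $2^m/(2B)$.

Take $M=L2^m$ observations. Call a cell of level $m$ *regular* if the counts $k,l$ in its halves satisfy

$$\min(k,l)\ge L/(4B),\qquad |k-l|\le3B\sqrt L.$$

Given $F$, a flat cell has $Ek,El\ge L/(3B)$ for large $L$, and $|E(k-l)|\le\sqrt L$. The variances of $k$, $l$ and $k-l$ are at most $BL$. By Chebyshev's inequality the cell is regular with probability at least $\frac12$. There are $2B2^m$ cells in all. So with probability at least $1/(16B^2)$, at least $2^m/(8B)$ of them are regular.

Put $r=\lceil D(M)\log M\rceil$ and $A=48B^2$. We shall prove that for some $\delta>0$ and all large $L$,

$$D(ArL)>\delta\sqrt L. \tag{4.4}$$

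If $r>2^m/(8B)$, then $ArL\ge M$ and $D(M)\ge r/(2\log M)>\sqrt L$, so (4.4) holds. Assume therefore that $r\le2^m/(8B)$.

Group the regular cells from left to right, $r$ at a time. On the event above, this gives at least $2^m/(16Br)$ disjoint intervals. For each interval, add its number of cells to $L^{-1}$ times its number of observations. The average of these sums is at most $Ar$. Consequently the following event has probability at least $1/(16B^2)$:

$$\begin{gathered}\text{some interval made of at most }Ar\text{ cells contains }r\text{ regular cells}\\ \text{and at most }ArL\text{ observations.}\end{gathered} \tag{4.5}$$

*(b) Removing the other observations.* Fix an interval $I$ made of at most $Ar$ cells, a set $\mathscr G$ of $r$ of its cells, and $1\le N\le\min(M,ArL)$. Let $\mathbf k$ be a vector of counts for the half-cells of $I$, with total $N$. Let $P_n(\mathbf k)$ be the probability that the first $n$ observations give these counts. By exchangeability, the $N$ observations in $I$ may be placed first. Then (4.2) gives

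$$\begin{aligned}P_M(\mathbf k)&\le\binom MNP_N(\mathbf k)\prod_{i=0}^{M-N-1}\frac{i+2D(M)}{N+i}\\&=\frac MN\,P_N(\mathbf k)\prod_{i=0}^{M-N-1}\frac{i+2D(M)}{i+1}\le(eM)^{2D(M)}P_N(\mathbf k).\end{aligned} \tag{4.6}$$

*(c) Evenly divided cells are unlikely.* Write $d=D(ArL)$, and suppose that $d\le\delta\sqrt L$. Put $s=\lfloor L/(100Bd)\rfloor$, so that $s\ge\sqrt L/(200B\delta)$ for large $L$.

Suppose that a cell has counts $k,l\ge L/(8B)$, and change them to $k+1,l-1$. Apply (4.2) to the $N-1$ observations common to the two count vectors. Including the ratio of multinomial coefficients, we find that $P_N$ is multiplied by at least

$$\frac{k-2d}{k+1}\cdot\frac l{l-1+2d}\ge1-\frac{40Bd}L\ge1-\frac1{2s}.$$

Let $\mathscr K$ be the set of $\mathbf k$ for which all cells of $\mathscr G$ are regular. Starting from $\mathbf k\in\mathscr K$, make between 0 and $s-1$ such changes in each cell of $\mathscr G$. The counts involved stay above $L/(8B)$. We obtain $s^r$ vectors, each of probability at least $2^{-r}P_N(\mathbf k)$. The cell totals are unchanged, so a given vector arises from at most $(4B\sqrt L)^r$ members of $\mathscr K$. Hence

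$$\sum_{\mathbf k\in\mathscr K}P_N(\mathbf k)\le(8B\sqrt L/s)^r\le(1600B^2\delta)^r. \tag{4.7}$$

For large $L$ there are at most $M^32^{Ar}$ choices of $(I,\mathscr G,N)$. Also $M^3(eM)^{2D(M)}\le e^{7r}$. By (4.6) and (4.7), the event (4.5) has probability at most

$$(1600e^72^AB^2\delta)^r.$$

Choose $\delta$ so that this equals $2^{-r}$. Since $r\to\infty$ with $L$, we have a contradiction, and (4.4) follows.

Finally, given $n$, take $L=\lfloor\frac13\log_2n\rfloor$. Then $M\le n$ and $ArL\le KD(n)\log^2n$. So (4.4) gives (4.1). □

For a positive integer $r$, write $\psi_r(x)=\psi(x^r)^r$.

COROLLARY 1. *Under* A1, *the following are equivalent.*

(1) *For some $r$, there is a proper prior on densities with $W_n\le\psi_r(n)$ for all $n$.*

(2) *For some $r$, $\psi_r(\psi_r(x))\ge\log x$ for all large $x$.*

PROOF. If (2) holds, apply Theorem 1 to $\psi_r$. Since $\psi\ge2$, the constant $K$ can be absorbed by increasing $r$.

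If (1) holds, apply Theorem 2 with $D=\psi_r$. If $KD(n)\log^2n\le n$, then (4.1) gives $D(n)\ge K^{-1}\sqrt{\log n}$. Otherwise $D(n)>n/(K\log^2n)$. In either case $KD(n)\log^2n\le D(n)^6$ for large $n$. Hence $D(D(x)^6)^3\ge\log x$ for large $x$, and (2) holds with $6r$. □

EXAMPLES. For each $0<\kappa<1$, the choice $\psi(x)=2\exp\{(\log x)^{\kappa/2}\}$ satisfies A1 and A2. The bound (3.1) then gives

$$n\|\hat F_n-F_n\|\le K\exp\{(\log n)^\kappa\}=n^{o(1)}. \tag{4.8}$$

On the other hand, (4.1) shows that no proper prior on densities has $W_n=O(\exp\{(\log\log n)^A\})$, for any $A$. In particular, every power of $\log n$ is excluded.

**5. The posterior and the median.** The Bayesian bootstrap is the Dirichlet distribution with parameter $\sum_{i\le n}\delta_{x_i}$. The next proof generates a posterior by imputing future observations, as in Fong, Holmes and Walker (2023).

THEOREM 3. *Suppose that, given $X_1=x_1,\dots,X_n=x_n$, almost surely $k\|\hat F_k-F_k\|\le D(k)$ for all $k\ge n$. Put $R=n\sum_{k\ge n}D(k)/k^2$. Then a draw $F$ from the posterior and a draw $F^*$ from the Bayesian bootstrap can be coupled so that, for all $z>0$,*

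$$P\{n\|F-F^*\|>2R+2z\}\le2ne^{-z}. \tag{5.1}$$

PROOF. Extend the sample in two ways, using the same independent uniform variables:

$$X_{k+1}=\hat F_k^{-1}(U_{k+1}),\qquad X^*_{k+1}=(F_k^*)^{-1}(U_{k+1}).$$

Here $F_k^*$ is the empirical c.d.f. of the second sequence. Then $F_k$ converges to a draw $F$ from the posterior. The second sequence is a Pólya urn, so $F_k^*$ converges to a draw $F^*$ from the Bayesian bootstrap (Blackwell and MacQueen, 1973).

Fix $t$. Let $J_k$ count the indices $i\le k$ for which exactly one of $X_i,X_i^*$ is at most $t$. Then $J_n=0$. Given the past, $J_k$ increases by 1 with probability

$$|\hat F_k(t)-F_k^*(t)|\le(J_k+D(k))/k.$$

Put $s_k=-\log(1-n/(2k))$ and $\gamma_k=(e^{s_{k+1}}-1)/k$. A computation gives $\gamma_k\le n/k^2$ and $s_k-s_{k+1}=-\log(1-\gamma_k)\ge\gamma_k$. Therefore

$$E[e^{s_{k+1}J_{k+1}}\mid\text{past}]\le\exp\{s_kJ_k+nD(k)/k^2\},$$

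and $Ee^{s_kJ_k}\le e^R$. Since $s_kJ_k\ge\frac n2|F_k(t)-F_k^*(t)|$, Fatou's lemma gives

$$E\exp\{\tfrac n2|F(t)-F^*(t)|\}\le e^R.$$

The same bound follows for left limits. As $F^*$ is constant between observations, $\|F-F^*\|$ is attained at one of the points $x_i$ or $x_i-$. Markov's inequality at these $2n$ points gives (5.1). □

From now on, fix $\kappa$ and take $\psi$ as in (4.8). Then $R\le K\exp\{(\log n)^\kappa\}$, because $(\log k)^\kappa\le(\log n)^\kappa+(\log(k/n))^\kappa$.

COROLLARY 2. *For the priors and samples of Theorem 1, with this $\psi$, there is a coupling under which*

$$P\big\{\|F-F^*\|>Kn^{-1}\exp\{(\log n)^\kappa\}\big\}\le1/n. \tag{5.2}$$

*There is also a coupling with a Brownian bridge $\mathbb B$ under which $\|\sqrt n(F-F_n)-\mathbb B\circ F_n\|\to0$ in probability, uniformly over these samples.*

PROOF. Almost surely, the extended samples have no ties and have finite marginal density. So (5.2) follows from (4.8) and Theorem 3. The values of $F^*$ at the $n-1$ smallest observations are distributed as $n-1$ uniform order statistics, whatever the sample. The second assertion thus follows from the weak convergence of the uniform quantile process. □

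We return to the location problem, with the following condition on the prior guess.

A3. $\alpha_0$ is normal, or it has a positive density whose logarithm is Lipschitz.

This covers the logistic, double-exponential and Student distributions. Let $\mathscr Q$ be the law of the c.d.f. obtained by translating $H\circ\alpha_0$ so that its smallest median is 0. Put the prior $\mathscr Q\times\nu$ on the error distribution and $\theta$. Write

$$B_n(k)=2^{-n}\sum_{i\le k}\binom ni,\qquad \delta_n=n^{-1/2}\exp\{(\log n)^\kappa\}.$$

THEOREM 4. *Assume* A3. *In* (1) *and* (2), *let $\nu$ be Lebesgue measure; the constant $K$ depends only on $\kappa$.*

(1) *For every sample without ties,*

$$\sup_t\big|\nu((-\infty,t]\mid X)-B_n(nF_n(t))\big|\le K\delta_n.$$

(2) *Let $X_i=\theta_0+\varepsilon_i$, where the errors are independent and have continuous distributions with median 0. Then*

$$\sup_{0<\gamma<1}\big|P\{\nu((-\infty,\theta_0]\mid X)\le\gamma\}-\gamma\big|\le K\delta_n.$$

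(3) *Let $\nu$ have a bounded, positive, continuous density $\nu'$, and let the $X_i$ be i.i.d. from a continuous distribution with unique median $\theta_0$. Then almost surely the posterior is consistent, and its total variation distance from the posterior in* (1) *tends to 0. If also $\theta\nu'(\theta)$ is bounded, the posterior mean converges to $\theta_0$ a.s.*

PROOF. Let $G=\alpha_0(\cdot-\tau)$, where $\tau$ has Lebesgue measure as its prior, and let $F=H\circ G$ be the distribution of the data. Its smallest median is $\theta=\tau+\operatorname{med}(H\circ\alpha_0)$. By translation invariance, the error distribution and $\theta$ have the joint prior $\mathscr Q\times\text{Lebesgue}$.

We check that the marginal density is finite. Order the sample. In (3.2), $N(C)-1$ is the number of adjacent pairs in $C$. So (3.2) and (3.5) give $\mu(x)\le K^n\prod_{i<n}(x_{i+1}-x_i)^{-1}$. The marginal density given $\tau$ is therefore at most

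$$K^nG'(x_n)\prod_{i<n}\frac{G'(x_i)}{G(x_{i+1})-G(x_i)}.$$

For a fixed sample, each ratio is bounded in $\tau$ in the Lipschitz case, and is $O(1+|\tau|)$ in the normal case. So the integral over $\tau$ is finite, and Corollary 2 applies.

(1) We have $\theta\le t$ if and only if $F(t)\ge\frac12$. With $k=nF_n(t)$ and $0<y<1$,

$$P\{F^*(t)\ge y\}=P\{\mathrm{Bin}(n-1,y)\le k-1\}.$$

By (5.2), for large $n$ the posterior probability of $\theta\le t$ lies, to within $1/n$, between the values of this expression at $y=\frac12\pm K\delta_n/\sqrt n$. By the Berry–Esseen theorem both values equal $B_n(k)+O(\delta_n)$, uniformly in $k$. Increasing $K$ covers small $n$.

(2) There are no ties, a.s., and $nF_n(\theta_0)\sim\mathrm{Bin}(n,\frac12)$. The c.d.f. of $B_n(nF_n(\theta_0))$ is within $n^{-1/2}$ of the uniform c.d.f. Now use (1).

(3) By (1) and the strong law of large numbers, the posterior under Lebesgue measure converges a.s. to the point mass at $\theta_0$. The posterior under $\nu$ is obtained from it by multiplying by $\nu'$ and normalizing. The assertions follow because $\nu'$ and $\theta\nu'(\theta)$ are bounded and continuous, and $\nu'(\theta_0)>0$. □

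REMARK. Ties can be handled by treating the data as rounded, that is, by conditioning on $|X_i-x_i|\le\eta_n$ for all $i$, where $\eta_n>0$. The posterior is then a mixture of posteriors at samples without ties. If $\eta_n\to0$, part (1) gives consistency at every distribution with a unique median. This includes the three-point distribution at which the estimates of Doss (1985b, Theorem 3) oscillate.

**6. Summary.** A prior on densities can be worth only $n^{o(1)}$ observations at every sample without ties. It cannot be worth a bounded number, as the Dirichlet prior is, or even a power of $\log n$. Up to polynomial changes of argument and value, the dividing line is $\psi\circ\psi=\log$.

In the location problem, the resulting posterior for the median is asymptotically binomial in the ranks, and the prior guess drops out uniformly over the data. This gives robustness and consistency, two of the properties requested at the end of Doss (1985b). It does not give the efficiency at $\alpha_0$ that was also requested there, since the inference is asymptotically that of the sign test.

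The constants and exponents in Theorem 1 have not been optimized, and no claim is made about moderate sample sizes. It remains open to find the smallest attainable weight for priors on densities of prescribed smoothness, and for priors on densities in several dimensions.
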